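# Noncentral limits and unbiasedness of the distance correlation $t$-test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance correlation $t$-test of Székely and Rizzo is studied under arbitrary dependence. Each of the two random vectors has independent coordinates with bounded kurtosis and no dominant variance, but their joint distribution is unrestricted. For fixed sample size $n\ge4$, as the dimensions tend to infinity, every limit law of the test statistic is shown to be noncentral Student $t$ with a random, possibly infinite, noncentrality parameter. Equivalently, modified distance correlation is distributed in the limit as Pearson's $r$ for a bivariate normal sample of size $n(n-3)/2+1$ whose population correlation is random. Consequently the two-sided $t$-test is asymptotically unbiased for every $n\ge4$ and at every level. The original one-sided test is asymptotically unbiased exactly at the levels up to a threshold. This threshold is below $1/2$ for every $n$, positive for $n\ge6$, and at least $1/4$ for all sufficiently large $n$.

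*AMS subject classifications:* primary 62G10; secondary 62H20, 62H10

*Keywords:* Distance correlation, High dimension, Noncentral $t$ distribution, Unbiased test

## 1. Introduction

Independence of two high dimensional vectors must often be tested from a few observations. A model for each vector may be available when nothing is known about how the two are related. In this work we ask which distributions the distance correlation $t$ statistic can have in that situation, and whether dependence can make rejection *less* likely.

### 1.1. Overview and background

Distance correlation was introduced by Székely, Rizzo and Bakirov [13]. Székely and Rizzo [11] modified the sample coefficient and obtained a statistic $\mathcal T_n$ whose null distribution tends to Student $t$ as the dimensions grow. Their Theorem 1(ii) states that the test rejecting for large $\mathcal T_n$ is unbiased for every $n\ge4$ and at every level. The argument treats the limiting centered distances of the two samples as jointly normal. Assumptions on the marginals do not imply this (see Section 2.3).

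Later results on power restrict the alternative. Zhu, Zhang, Yao and Shao [15] obtain the limit for fixed $n$ by assuming joint asymptotic normality (their Assumption D3). Han and Shen [6] find the power for jointly Gaussian vectors as $n\to\infty$. Gao, Fan, Lv and Shao [4] give sufficient conditions for power tending to one. These results do not decide unbiasedness against general alternatives.

Our main result is that, under conditions on the marginals alone, dependence affects the limit of $\mathcal T_n$ only through a random noncentrality parameter. From this we determine the form of the unbiasedness theorem. The statement in [11] is false at levels $1/2$ and above. It is true at small levels for $n\ge6$, and it is true at all levels for all $n\ge4$ if the test is made two-sided.

The central step, Lemma 1, is an exact identity in finite dimensions. It shows that the sample correlation of independent standardized normal pairs with *unequal* correlations is a mixture of Fisher's distributions [2]. We know of no earlier statement of this fact. A question of the same kind, for the one-sample $t$-test with unequal variances, was studied by Bakirov and Székely [1].

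### 1.2. Preliminaries and notation

Let $(\mathbf X_i,\mathbf Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,\mathbf Y)\in\mathbb R^{p+q}$. The statistics are invariant under translation and scaling of either vector. Thus we write the coordinates as
$$X_s=\sqrt{\lambda_s}\,\xi_s,\qquad Y_t=\sqrt{\gamma_t}\,\eta_t,\qquad \sum_s\lambda_s^2=\sum_t\gamma_t^2=1,$$
where $\xi_s,\eta_t$ have mean zero and variance one. Limits are taken along a sequence of distributions satisfying the following condition.

**Condition (A).** The $\xi_s$ are independent, the $\eta_t$ are independent, their fourth moments are uniformly bounded, and $\epsilon=\max_{s,t}\{\lambda_s,\gamma_t\}\to0$.

Nothing is assumed about the joint law of $\mathbf X$ and $\mathbf Y$. Condition (A) covers iid coordinates from fixed laws with finite fourth moments, as $p,q\to\infty$. After rotations, it also covers Gaussian marginals whose covariance matrices have operator norm negligible relative to the Frobenius norm.

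The Euclidean norm of a vector, matrix or tensor is $|\cdot|$. The standard normal distribution function and density are $\Phi$ and $\phi$. Put $\nu=n(n-3)/2$. Throughout,
$$Z\sim N(0,1),\qquad S\sim\chi^2_\nu,\qquad S'\sim\chi^2_{\nu-1}$$
are independent of each other and of the other variables in the same formula.

Section 2 contains definitions and motivation. The limit distribution is given in Section 3 and applied to the one-sided test in Section 4. Section 5 is a summary, and proofs are collected in the Appendix.

## 2. Definitions and motivation

### 2.1. The statistic and the tests

Regard $a=(|\mathbf X_i-\mathbf X_j|)_{i<j}$ and $b=(|\mathbf Y_i-\mathbf Y_j|)_{i<j}$ as vectors indexed by pairs. Let $\Pi$ be the orthogonal projection whose kernel consists of the arrays $(u_i+u_j)$. This is the $\mathcal U$-centering of [12]. It has rank $\nu$, and
$$\Pi_{ee}=h:=\frac{n-3}{n-1},\qquad \Pi_{ef}=-\frac h{n-2}\quad\text{if the pairs } e,f \text{ share exactly one index}.\tag{2.1}$$
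The statistics of [11] are
$$\mathcal R_n^*=\frac{\langle\Pi a,\Pi b\rangle}{|\Pi a||\Pi b|},\qquad \mathcal T_n=\sqrt{\nu-1}\,\frac{\mathcal R_n^*}{\sqrt{1-(\mathcal R_n^*)^2}},$$
with $0/0=0$, and $\mathcal T_n=\pm\infty$ if $\mathcal R_n^*=\pm1$.

Let $c_\alpha$ be the upper $\alpha$ quantile of $t_{\nu-1}$. The *one-sided* test rejects if $\mathcal T_n>c_\alpha$, and the *two-sided* test rejects if $|\mathcal T_n|>c_{\alpha/2}$.

**Definition 1.** A test is *asymptotically unbiased* at level $\alpha$ if the lower limit of its rejection probability is at least $\alpha$ for every sequence satisfying (A).

### 2.2. Gram mixtures

Let $C_{ij}=\langle\mathbf X_i,\mathbf X_j\rangle$, $D_{ij}=\langle\mathbf Y_i,\mathbf Y_j\rangle$, and $\mathcal C=\operatorname{Cov}(C_{12}^2,D_{12}^2)$.

**Definition 2.** Let $\mathbf w_1,\dots,\mathbf w_n$ be iid in the unit ball of $\ell^2$, and put $\rho_{ij}=\langle\mathbf w_i,\mathbf w_j\rangle$. A *Gram mixture* is the law of an array $(C^\circ_{ij},D^\circ_{ij})_{i<j}$ whose entries, given the $\mathbf w_i$, are independent standard bivariate normal pairs with correlations $\rho_{ij}$. It is *null* if $\mathbf w_1=0$ almost surely, or equivalently if $E\rho_{12}^2=0$.

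Identify the range of $\Pi$ with $\mathbb R^\nu$, and set
$$\Omega=\Pi C^\circ,\quad\Psi=\Pi D^\circ,\quad R=\frac{\langle\Omega,\Psi\rangle}{|\Omega||\Psi|},\quad K=\Pi\operatorname{diag}(\rho_{ij})\Pi,\quad\tau_j=\operatorname{tr}K^j.$$
Given $K$, the coordinates of $(\Omega,\Psi)$ in an eigenbasis of $K$ are independent standard normal pairs. Their correlations are the eigenvalues $k_1,\dots,k_\nu\in[-1,1]$.

We have $E\rho_e\rho_f\ge0$ for all pairs $e,f$, and $|\Pi_{ef}|\le h$. Therefore
$$E\tau_1=\nu|E\mathbf w_1|^2\ge0,\qquad E\tau_1^2\ge\max\{E\tau_2,\;h\nu E\rho_{12}^2\}.\tag{2.2}$$

### 2.3. Motivation

Let $\mathbf X$ be spherical normal and $\mathbf Y=\varepsilon\mathbf X$, where $\varepsilon$ is an independent symmetric sign. Both vectors have iid coordinates. However, $D_{ij}=\varepsilon_i\varepsilon_jC_{ij}$, so the limit is not jointly normal.

For $n=4$, we find $K=I$ with probability $1/8$ and $K=0$ with probability $1/2$. Otherwise $K$ has eigenvalues $-1$ and $1/3$. Thus we must handle correlations that are random, unequal, and of both signs. The classical power function of the correlation test covers only $K=kI$.

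## 3. The limit distribution under dependence

We first reduce the problem to finite dimensions.

**Proposition 1.** *Assume (A) and fix $n\ge4$. Every subsequence has a further subsequence along which $(C_{ij},D_{ij})_{i<j}$ converges in law to a Gram mixture. Along it, $\mathcal C\to2E\rho_{12}^2$, and deterministic multiples of $\Pi a$ and $\Pi b$ converge jointly in law to $\Omega$ and $\Psi$. Also $\mathcal R_n^*\to R$ in law.*

See Appendix A.1 for the proof.

**Lemma 1.** *Let $U,V$ be independent centered Gaussian vectors in $\mathbb R^\nu$, $\nu\ge2$, with arbitrary covariance matrices. Put $\Omega=(U+V)/\sqrt2$, $\Psi=(U-V)/\sqrt2$, and*
$$W=\langle\Omega,\Psi\rangle,\qquad\Delta=|\Omega|^2|\Psi|^2-W^2.$$
*There is a random point $(x,y)\in\mathbb R\times[0,\infty)$ such that*
$$(W,\Delta)\overset{\mathcal D}=\bigl(xS+\sqrt{yS}\,Z,\;ySS'\bigr).\tag{3.1}$$
*The same representation holds for $(\Omega,\Psi)$ under any Gram mixture.*

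The proof is given in Appendix A.2. For a Gram mixture,
$$E[W\mid K]=\tau_1,\quad E[W^2\mid K]=\nu+\tau_1^2+\tau_2,\quad E[\Delta\mid K]=\nu(\nu-1)+\tau_2-\tau_1^2 .$$
Comparison with (3.1) gives
$$Ex=\frac{E\tau_1}\nu,\qquad Ey=1+\frac{E(\tau_2-\tau_1^2)}{\nu(\nu-1)},\qquad Ex^2=\frac{\nu E\tau_1^2+(\nu-2)E\tau_2}{(\nu-1)\nu(\nu+2)}.\tag{3.2}$$

**Theorem 1.** *Assume (A) and fix $n\ge4$. Every subsequence has a further subsequence along which, in $[-\infty,\infty]$,*
$$\mathcal T_n\overset{\mathcal D}\longrightarrow\frac{Z+\delta}{\sqrt{S'/(\nu-1)}},\qquad\delta=\frac{\varrho\sqrt S}{\sqrt{1-\varrho^2}},\tag{3.3}$$
*for some random variable $\varrho\in[-1,1]$. Thus the limit of $\mathcal R_n^*$ is distributed as Pearson's $r$ for $\nu+1$ bivariate normal observations with common correlation $\varrho$. Moreover, $\varrho=0$ almost surely if and only if $\mathcal C\to0$ along this subsequence.*

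**Corollary 1.** *For every $n\ge4$ and every $\alpha\in(0,1)$, the two-sided test is asymptotically unbiased. Under (A), the lower limit of its power is strictly greater than $\alpha$ whenever $\liminf\mathcal C>0$.*

Both statements are proved in Appendix A.3. The condition for strict inequality cannot be weakened. If $\mathcal C\to0$ along a subsequence, then by Proposition 1 the two rescaled, centered distance matrices are asymptotically independent along it.

**Remark 1.** Lemma 1 also applies when $\Omega$ and $\Psi$ are independent with the same covariance matrix. Consider two independent Gaussian time series of length at least three, with constant means and a common nonsingular covariance matrix. It follows that the classical two-sided test of zero correlation rejects with probability at least $\alpha$, for every $\alpha$.

## 4. Application to the one-sided test

For a Gram mixture, let $\beta(\alpha)$ be the probability that the limit in (3.3) exceeds $c_\alpha$. Theorem 1 yields a single crossing property.

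**Lemma 2.** *Let $0<\alpha'<\alpha<1$. If $\beta(\alpha)\ge\alpha$, then $\beta(\alpha')\ge\alpha'$. If $\beta(\alpha)>\alpha$, then $\beta(\alpha')>\alpha'$.*

See Appendix A.4 for the proof.

**Theorem 2.** *For each $n\ge4$ there is $\alpha_n\ge0$ such that the one-sided test is asymptotically unbiased at level $\alpha\in(0,1)$ if and only if $\alpha\le\alpha_n$. The following hold.*

(i) *$\alpha_n<1/2$ for every $n\ge4$. Bias at level $1/2$ occurs already for vectors with iid normal coordinates.*

(ii) *$\alpha_n>0$ for every $n\ge6$.*

(iii) *There is an absolute constant $n_0$ such that $\alpha_n\ge1/4$ for all $n\ge n_0$. For such $n$ and $\alpha\le1/4$, the lower limit of the power exceeds $\alpha$ under (A) whenever $\liminf\mathcal C>0$.*

The proof is given in Appendices A.5–A.7. Parts (ii) and (iii) together give the following.

**Corollary 2.** *There is an absolute constant $\alpha_*>0$ such that the one-sided test is asymptotically unbiased for all $n\ge6$ and all $\alpha\le\alpha_*$.*

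## 5. Summary

Under Condition (A), every limit of the distance correlation $t$ statistic is a mixture of noncentral $t$ laws, however the two vectors are coupled. The two-sided test is therefore asymptotically unbiased at all levels for all $n\ge4$. For the one-sided test, asymptotic unbiasedness holds up to a threshold smaller than $1/2$.

We have not determined the exact thresholds or an explicit $n_0$. Nor have we proved that $\alpha_4$ and $\alpha_5$ are positive.

## Appendix. Proofs of statements

### A.1. Proof of Proposition 1

Steps 2 and 4 adapt the regularity and counting arguments of graph limit theory [3,9]. Step 3 uses the iteration of the noncommutative Khintchine inequality due to Haagerup and Pisier [5]. Constants $c$ do not depend on $p,q$.

*Step 1. Reductions.* Write $\mathbf w$ in an eigenbasis of $E\,\mathbf w\otimes\mathbf w$, with decreasing eigenvalues $\theta_j\le1/j$. Deleting all but $N$ coordinates changes $\rho_{12}$ by a variable with second moment $\sum_{j>N}\theta_j^2\le1/N$. The unit ball of $\ell^2$ is compact under coordinatewise convergence. Hence the Gram mixtures form a weakly compact set.

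Truncating $\xi_s,\eta_t$ at $L$ and standardizing them again changes $C_{ij},D_{ij}$ by $O(1/L)$ in $L^2$. By compactness, we may therefore assume that these variables are uniformly bounded when proving convergence to a Gram mixture. By Rosenthal's inequality, each moment of $\sum_{s\in I}X_{1s}X_{2s}$ is then bounded uniformly in $I$. The same is true for $\mathbf Y$, and for Gaussian coordinates.

For a random tensor $V$, put $[V]=\sup_{|H|=1}(E\langle H,V\rangle^2)^{1/2}$. For disjoint index sets $I_1,\dots,I_k$ and disjoint $J_1,\dots,J_l$, consider the product of subvectors
$$V=\mathbf X_{I_1}\otimes\dots\otimes\mathbf X_{I_k}\otimes\mathbf Y_{J_1}\otimes\dots\otimes\mathbf Y_{J_l}.\tag{A.1}$$
If $V'$ is an independent copy and $|H|=1$, then
$$E\langle H,V\rangle^4\le|EV^{\otimes4}|=(E\langle V,V'\rangle^4)^{1/2}\le c.\tag{A.2}$$

*Step 2. A Gaussian companion.* Let $V=\mathbf X\otimes\mathbf Y$ and $\zeta>0$. The operator $E\,V\otimes V$ has squared Frobenius norm $EC_{12}^2D_{12}^2\le c$, so at most $c/\zeta^2$ of its eigenvalues exceed $\zeta$.

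Project $V$ on the corresponding eigenspace. By (A.2), this projection can be quantized, with mean square error at most $\zeta$, to at most $N_\zeta$ values, where $N_\zeta$ does not depend on $p,q$. If $\mathcal F$ is the resulting finite $\sigma$-field, then
$$[V-E(V\mid\mathcal F)]\le2\sqrt\zeta.$$

Let $\Gamma_0=E(\xi\eta^T\mid\mathcal F)$. Obtain $\Gamma$ from $\Gamma_0$ by reducing to one each singular value that exceeds one. On an atom $F$, set $A=E(\xi\xi^T\mid F)-I$ and $B=E(\eta\eta^T\mid F)-I$. Since $\operatorname{Var}(\xi^TH\xi)\le c|H|^2$, and likewise for $\eta$, we have $|A|^2+|B|^2\le c/P(F)$.

A singular value of $\Gamma_0$ with singular vectors $u,v$ is at most $1+(u^TAu+v^TBv)/2$. Thus $E|\Gamma_0-\Gamma|^2\le cN_\zeta$. The array $\mathbf w=(\sqrt{\lambda_s\gamma_t}\,\Gamma_{st})$ satisfies
$$|\mathbf w|^2\le\tfrac12\sum(\lambda_s^2+\gamma_t^2)\Gamma_{st}^2\le1,\qquad E|\mathbf w-E(V\mid\mathcal F)|^2\le c\epsilon^2N_\zeta.$$

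Given $(\xi,\eta)$, let $(\xi^*,\eta^*)$ be jointly normal, with standard marginals and cross-covariance $\Gamma$. Stars will denote quantities formed from this pair. Given $\Gamma$, the variable $\langle H,V^*\rangle$ has mean $\langle H,\mathbf w\rangle$ and variance at most $2\epsilon^2|H|^2$. Letting $\zeta\to0$ slowly enough, we obtain $[V-V^*]\to0$.

*Step 3. Higher order tensors.* We show by induction on $k+l$ that $[V-V^*]\to0$ for (A.1), uniformly in the index sets. By (A.2) and interpolation between $L^1$ and $L^4$, it suffices to show that
$$G=E\,g(V-V^*)$$
tends to zero in norm, uniformly over random variables $|g|\le1$.

For multi-indices $\mathbf s,\mathbf t$, let $\lambda_{\mathbf s},\xi_{\mathbf s},\gamma_{\mathbf t},\eta_{\mathbf t}$ denote the corresponding products. Then
$$G_{\mathbf{st}}=\sqrt{\lambda_{\mathbf s}\gamma_{\mathbf t}}\,T_{\mathbf{st}},\qquad T_{\mathbf{st}}=E\,g(\xi_{\mathbf s}\eta_{\mathbf t}-\xi^*_{\mathbf s}\eta^*_{\mathbf t}).$$
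By Bessel's inequality, each row and column of $(T_{\mathbf{st}}^2)$ has sum at most 4. This settles the cases $k=0$ and $l=0$. With the weighted arithmetic-geometric mean inequality, it also gives
$$\sum T_{\mathbf{st}}^2\lambda_{\mathbf s}^u\gamma_{\mathbf t}^{2-u}\le4,\qquad0\le u\le2.$$

The case $k=l=1$ is Step 2. By symmetry we may now suppose $l\ge2$. The Cauchy–Schwarz inequality yields
$$|G|^4\le4\sum T_{\mathbf{st}}^2\lambda_{\mathbf s}^{1/2}\gamma_{\mathbf t}^{3/2}=4E\,g\sum G_{\mathbf{st}}\gamma_{\mathbf t}(\xi_{\mathbf s}\eta_{\mathbf t}-\xi^*_{\mathbf s}\eta^*_{\mathbf t}).\tag{A.3}$$
Regard $M=(\sum_{\mathbf s}G_{\mathbf{st}}\xi_{\mathbf s})$ as a matrix with row index $t_1$ and column index $(t_2,\dots,t_l)$. Write $\|M\|_4^4=\operatorname{tr}(MM^T)^2$. The array $(\gamma_{\mathbf t}\eta_{\mathbf t})$ has rank one, and its expected squared norm is at most one. Hence, whatever the joint law of $\xi$ and $\eta$,
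$$E\Bigl|\sum G_{\mathbf{st}}\gamma_{\mathbf t}\xi_{\mathbf s}\eta_{\mathbf t}\Bigr|\le(E\|M\|_{\rm op}^2)^{1/2}\le(E\|M\|_4^4)^{1/4}.\tag{A.4}$$

For fixed matrices $A_s$, expand the trace and use $\operatorname{tr}B^2\le|B|^2$ to get
$$E\Bigl\|\sum\xi_sA_s\Bigr\|_4^4\le c\Bigl|\sum A_sA_s^T\Bigr|^2+c\Bigl|\sum A_s^TA_s\Bigr|^2.$$
The two squared norms are the values of $\|\cdot\|_4^4$ for the $A_s$ placed side by side and stacked. Apply this to the $k$ independent blocks of $\xi$ in turn. Since $|G|\le2$,
$$E\|M\|_4^4\le c\max\|\widehat G\|_4^4\le c\max\|\widehat G\|_{\rm op}^2.$$
The maximum is over arrangements $\widehat G$ of $G$ as a matrix whose row index consists of $t_1$ and some of the indices in $\mathbf s$.

Each arrangement corresponds to a factorization $V=V_1\otimes V_2$ into tensors (A.1) of lower order. By induction,
$$\|\widehat G\|_{\rm op}\le[V_1-V_1^*][V_2]+[V_1^*][V_2-V_2^*]\to0.$$
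The starred term in (A.3) is bounded in the same way. Thus $|G|\to0$.

*Step 4. Moments.* Let $\mathbf X^{(k)}$ be $\mathbf X^{\otimes k}$ with zeros in the entries that have a repeated index. Assign the coordinates independently and uniformly to $I_1,\dots,I_k$, and pad the subvectors with zeros. The average of $k^k\mathbf X_{I_1}\otimes\dots\otimes\mathbf X_{I_k}$ is then $\mathbf X^{(k)}$. Hence for $V=\mathbf X^{(k)}\otimes\mathbf Y^{(l)}$ we also have $[V]+[V^*]\le c$ and $[V-V^*]\to0$.

The power sums of $(X_{is}X_{js})_s$ are $C_{ij}$ in degree one, $1+o(1)$ in degree two, and $o(1)$ in higher degrees, in every $L^r$. By Newton's identities,
$$\langle V_i,V_j\rangle=H_k(C_{ij})H_l(D_{ij})+o(1)$$
in every $L^r$. Here $H_k$ is the monic Hermite polynomial and $V_i$ is formed from observation $i$. The same holds for the companions.

Take a product of such factors, one for each pair $i<j$, and replace the factors by their starred versions one at a time. Given the observations and companions other than $i,j$, the remaining factors have the form $g_0g_ig_j$, where $g_i$ depends on observation $i$ and $g_j$ on observation $j$. The conditional expectation therefore changes by at most
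$$c\,|g_0|\,\|g_i\|_{L^2}\|g_j\|_{L^2}\,[V-V^*].$$
The expectation of this bound tends to zero. So corresponding joint moments of $(C,D)$ and $(C^*,D^*)$ differ by $o(1)$.

Given $\Gamma_1,\dots,\Gamma_n$, a linear combination $\sum(u_{ij}C^*_{ij}+v_{ij}D^*_{ij})$ is a centered Gaussian quadratic form with operator norm $O(\epsilon)$. Its variance is
$$\sum\bigl(u_{ij}^2+v_{ij}^2+2u_{ij}v_{ij}\langle\mathbf w_i,\mathbf w_j\rangle\bigr),$$
and its higher cumulants tend to zero uniformly. By Step 1, along a subsequence the moments converge to those of a Gram mixture. That law has normal marginals, so it is determined by its moments.

*Step 5. Distances.* Return to the untruncated variables. Let $\sigma^2=2E|\mathbf X|^2\ge2/\epsilon$ and $u_i=|\mathbf X_i|^2-\sigma^2/2=O_P(1)$. Then
$$a_{ij}=\sigma+\frac{u_i+u_j-2C_{ij}}{2\sigma}+O_P(\sigma^{-3}).$$
Thus $-\sigma\Pi a=\Pi C+o_P(1)$, and similarly for $b$. As $\Omega,\Psi\ne0$ almost surely, $\mathcal R_n^*\to R$ in law.

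Finally, $EC_{12}^4\le3+c\epsilon^2$ and $C_{12}$ is asymptotically standard normal, so $C_{12}^4$ is uniformly integrable. So is $D_{12}^4$. Therefore $\mathcal C\to2E\rho_{12}^2$. $\square$

### A.2. Proof of Lemma 1

*The planar identity.* Let $\mathbf u\sim N(0,A)$ and $\mathbf v\sim N(0,B)$ be independent in $\mathbb R^2$, with $A,B$ positive definite. Put
$$Q_1=\tfrac12(|\mathbf u|^2-|\mathbf v|^2),\qquad Q_2=\langle\mathbf u,\mathbf v\rangle.$$
For small $s,t$,
$$Ee^{sQ_1+tQ_2}=\det\begin{pmatrix}I-sA&-tB\\-tA&I+sB\end{pmatrix}^{-1/2}=\det\bigl(I-s(A-B)-(s^2+t^2)AB\bigr)^{-1/2},\tag{A.5}$$
because the blocks in the first column commute.

For all real $s,r$, the matrix $N=s(A-B)+rAB$ has real eigenvalues. This is clear for $r=0$. For $r\ne0$,
$$N=r\Bigl(A-\frac srI\Bigr)\Bigl(B+\frac srI\Bigr)+\frac{s^2}rI,$$
where both factors are symmetric and at least one is positive definite.

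Hence $\frac14(\operatorname{tr}N)^2-\det N$ is a nonnegative quadratic form in $(s,r)$. Write it as $\ell_1^2+\ell_2^2$ with real linear forms $\ell_1,\ell_2$, and let $\ell_0=\frac12\operatorname{tr}N$. Define symmetric matrices $M_1,M_2$ by
$$sM_1+rM_2=\begin{pmatrix}\ell_0+\ell_1&\ell_2\\ \ell_2&\ell_0-\ell_1\end{pmatrix}.$$
This matrix has the same trace and determinant as $N$. (The construction is the elementary conic case of the Helton–Vinnikov theorem [7].) In particular, $M_2$ has the eigenvalues of $AB$, so it is positive definite.

Let $\mathbf g\sim N(0,I_2)$ and $Z,Z'\sim N(0,1)$ be independent. Conditioning on $\mathbf g$ shows that
$$\Bigl(\tfrac12\mathbf g^TM_1\mathbf g+\sqrt{\mathbf g^TM_2\mathbf g}\,Z,\ \sqrt{\mathbf g^TM_2\mathbf g}\,Z'\Bigr)$$
has moment generating function (A.5). Write $\mathbf g=\sqrt{S_0}\,\mathbf e$ with $|\mathbf e|=1$, and set $x=\frac12\mathbf e^TM_1\mathbf e$, $y=\mathbf e^TM_2\mathbf e$. Then
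$$(Q_1,Q_2)\overset{\mathcal D}=\bigl(xS_0+\sqrt{yS_0}\,Z,\ \sqrt{yS_0}\,Z'\bigr),\qquad S_0\sim\chi^2_2.\tag{A.6}$$

*Reduction to a plane.* Suppose first that $U,V$ are nonsingular. Note that $W=\frac12(|U|^2-|V|^2)$, and that $\sqrt\Delta$ is the area of the parallelogram spanned by $U,V$.

We use the linear Blaschke–Petkantschin formula [10, Theorem 7.2.1]. Up to a constant, it expresses Lebesgue measure on $(\mathbb R^\nu)^2$ as the average, over planes $F$ through the origin, of Lebesgue measure on $F^2$ weighted by $\text{area}^{\nu-2}$. Thus, given the plane they span, $U,V$ have the law of two independent centered planar Gaussian vectors, weighted by $\text{area}^{\nu-2}$.

Rotate the second vector through a right angle in that plane. The area becomes the absolute value of the inner product. So the conditional law of $(W,\Delta)$ is that of $(Q_1,Q_2^2)$, for some $A,B$, weighted by $|Q_2|^{\nu-2}$.

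In (A.6) this weight factors as
$$y^{(\nu-2)/2}\,S_0^{(\nu-2)/2}\,|Z'|^{\nu-2}.$$
After weighting, $(x,y),S_0,Z,Z'$ therefore remain independent, and now $S_0\sim\chi^2_\nu$ and $Z'^2\sim\chi^2_{\nu-1}$. These last two laws do not depend on the plane. Averaging over the plane proves (3.1).

Under (3.1), $EW^2=\nu(\nu+2)Ex^2+\nu Ey$. Hence the laws of this form with a given bound on $EW^2$ are a weakly compact convex set. Singular covariances follow by taking limits. Gram mixtures follow by mixing, since given $K$ the vectors $(\Omega\pm\Psi)/\sqrt2$ are independent with covariances $I\pm K$. $\square$

### A.3. Proof of Theorem 1 and Corollary 1

Apply Proposition 1 and Lemma 1. Since $W^2+\Delta>0$ almost surely, $(x,y)\ne(0,0)$. Put $\varrho=x/\sqrt{x^2+y}$. As $R/\sqrt{1-R^2}=W/\sqrt\Delta$, we obtain (3.3). For constant $\varrho$, this is the classical representation of the $t$ transform of Pearson's $r$.

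By (2.2) and (3.2), $Ex^2=0$ exactly when $E\rho_{12}^2=0$, that is, when $\mathcal C\to0$. This proves the theorem.

For $c>0$, the probability $P(|Z+d|>c)$ is strictly increasing in $|d|$. Conditioning on $\delta$ and $S'$, along a subsequence that attains the lower limit of the power, proves the corollary. $\square$

### A.4. Proof of Lemma 2

Let $P_0$ be the null law of $R$, and $E_0$ the corresponding expectation. Write $(Z+\delta,\sqrt{S'})$ in polar coordinates. On $(-1,1)$, the variable $R$ then has density
$$L(r)=E\bigl[\exp(\delta r\chi-\delta^2/2);\,|\delta|<\infty\bigr]$$
with respect to $P_0$, where $\chi$ is an independent chi variable with $\nu$ degrees of freedom. Thus **$L$ is convex**. There may also be atoms at $\pm1$.

Put $f(r)=P(R>r)-P_0(R>r)$. Then $df=(1-L)\,dP_0$ and $f(-1+)\le0\le f(1-)$.

Suppose $r<r'$ and $f(r)\ge0\ge f(r')$, with at least one inequality strict. Then $L>1$ at some point of $(r,r')$, and $L\le1$ at some point of $(r',1)$. By convexity, $L>1$ on $(-1,r]$. This gives $f(r)<0$, a contradiction. $\square$

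### A.5. Proof of Theorem 2: the threshold and part (i)

The test is asymptotically unbiased exactly when $\beta(\alpha)\ge\alpha$ for every Gram mixture that arises as a limit. Each $\beta$ is continuous. By Lemma 2, these levels form the set $\{\alpha\in(0,1):\alpha\le\alpha_n\}$ for some $\alpha_n$. For (i), it suffices to exhibit bias at $\alpha=1/2$.

Let $\mathbf X,\mathbf X'$ be iid spherical normal, let $\varepsilon$ be an independent symmetric sign, and set
$$\mathbf Y=\varepsilon\sqrt\theta\,\mathbf X+\sqrt{1-\theta}\,\mathbf X'.$$
The Gaussian calculation in Step 4 of A.1 gives the limit with $\rho_{ij}=\theta\varepsilon_i\varepsilon_j$. By Fourier inversion,
$$P(W>0\mid K)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\prod_j\bigl(1+u^2-2iuk_j-u^2k_j^2\bigr)^{-1/2}\,\frac{du}u.$$
Put $t=u^2/(1+u^2)$ and $v=t(1-t)$. Expansion of the logarithm shows that the integrand is $(1+u^2)^{-\nu/2-1}$ times
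$$\tau_1+\bigl(t-\tfrac43v\bigr)\tau_3+\bigl(\tfrac12t-v\bigr)\tau_1\tau_2-\tfrac16v\tau_1^3+O(\theta^4),$$
uniformly in $u$.

Under the normalized weight $(1+u^2)^{-\nu/2-1}du$, the variable $t$ is $\operatorname{Beta}(\frac12,\frac{\nu+1}2)$. The means of $t$ and $v$ are $1/(\nu+2)$ and $(\nu+1)/((\nu+2)(\nu+4))$. Since $E\tau_1=0$, up to $O(\theta^4)$ the difference $\beta(\frac12)-\frac12$ is a positive multiple of
$$E\bigl[2(8-\nu)\tau_3-3(\nu-2)\tau_1\tau_2-(\nu+1)\tau_1^3\bigr].$$
A product $\rho_e\rho_f\rho_g$ has nonzero mean only when $e,f,g$ form a triangle. By (2.1), the last expression equals
$$6\binom n3h^3\theta^3\Bigl[\frac{2(\nu-8)}{(n-2)^3}-\frac{3(\nu-2)}{(n-2)^2}-(\nu+1)\Bigr]<0.$$
Hence $\beta(\frac12)<\frac12$ for small $\theta>0$. $\square$

### A.6. Proof of Theorem 2(ii)

*First moment.* Expand $z\mapsto z/|z|$ in orthonormal products of Hermite polynomials. This gives
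$$E[R\mid K]=\sum_{\mathbf j}\omega_{\mathbf j}\prod_ik_i^{j_i},$$
where the weights are nonnegative, invariant under permutations, and sum to one. There is no constant term. The terms of degree one have total weight $\kappa=(E\sqrt S)^2/\nu$, and $\kappa\ge1-1/(2\nu)$ by Watson's inequality $\Gamma(u+1)/\Gamma(u+\frac12)>\sqrt{u+\frac14}$ [14].

In degree $d\ge2$ we have $|\prod k_i^{j_i}|\le\sum_i(j_i/d)k_i^2$. Therefore
$$E[R\mid K]\ge\frac{\kappa\tau_1}\nu-\frac{\tau_2}{2\nu^2}.\tag{A.7}$$

*Second moment.* We have
$$E[R^2\mid K]-\frac1\nu=\frac14\int_0^\infty\!\!\int_0^\infty E\Bigl[\Bigl(W^2-\frac{|\Omega|^2|\Psi|^2}\nu\Bigr)e^{-(s|\Omega|^2+t|\Psi|^2)/2}\Bigm|K\Bigr]ds\,dt.$$
The exponentially weighted law has mass $\prod d_j^{-1/2}$, where $d_j=(1+s)(1+t)-stk_j^2$. After normalization, its coordinate pairs are independent and normal, with variances and covariance
$$u_j=\frac{1+t(1-k_j^2)}{d_j},\qquad v_j=\frac{1+s(1-k_j^2)}{d_j},\qquad g_j=\frac{k_j}{d_j}.$$
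Under that law, $W^2-|\Omega|^2|\Psi|^2/\nu$ has mean
$$\Bigl(\sum g_j\Bigr)^2+\Bigl(1-\frac2\nu\Bigr)\sum g_j^2+\Bigl(\sum u_jv_j-\frac1\nu\sum u_j\sum v_j\Bigr).$$
Both $u_j$ and $v_j$ decrease with $k_j^2$, so the last term is nonnegative by Chebyshev's sum inequality. Using $d_j\le(1+s)(1+t)$ and integrating, we obtain
$$E[R^2\mid K]-\frac1\nu\ge\frac{(\nu-2)\tau_2}{\nu(\nu+2)^2}.\tag{A.8}$$

For $n\ge6$ we have $\nu\ge9$, so $(\nu+2)^2/(2\nu(\nu-2))\le\vartheta:=121/126$. By (2.2), (A.7) and (A.8),
$$E\bigl[R+\vartheta(R^2-1/\nu)\bigr]\ge0.\tag{A.9}$$

*Comparison.* We use a sign change argument as in [8]. Define $r_\alpha$ by $P_0(R>r_\alpha)=\alpha$, and let
$$\lambda=\nu E_0[R;R>r_\alpha],\qquad Q(r)=\alpha+\lambda\bigl[r+\vartheta(r^2-1/\nu)\bigr],\qquad\psi=\mathbf 1_{(r_\alpha,1]}-Q.$$
Then $\psi$ is $P_0$-orthogonal to all affine functions.

As $\alpha\to0$, we have $r_\alpha\to1$ and $\lambda/\alpha\to\nu$. Because $\vartheta<1$, for all sufficiently small $\alpha$, depending only on $n$, we have $Q(-1)<0<Q(r_\alpha)$ and $Q<1$ on $[-1,1]$. So $\psi$ has signs $+,-,+$, with changes at a root of $Q$ and at $r_\alpha$.

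Let $\ell$ be the affine function agreeing with $L$ at these two points. Convexity gives $\psi(L-\ell)\ge0$. Also $\psi(\pm1)>0$. Hence $E\psi(R)\ge0$, and (A.9) yields $\beta(\alpha)\ge EQ(R)\ge\alpha$. $\square$

### A.7. Proof of Theorem 2(iii)

By Lemma 2, it suffices to show that for large $n$, every non-null Gram mixture has $\beta:=\beta(1/4)>1/4$. Suppose that this fails along a sequence $n\to\infty$. Put
$$z=\Phi^{-1}(3/4),\quad m=\tau_1/\sqrt\nu,\quad s=\tau_2/\nu,\quad d=Em\ge0,\quad v=E\rho_{12}^2\in(0,1].$$
We may assume $d\to d_\infty\in[0,\infty]$ and $v\to v_\infty$.

Let $\bar{\mathbf w}$ and $\Theta$ be the mean and covariance operator of $\mathbf w_1$. Then $\operatorname{tr}\Theta\le1$ and $\operatorname{tr}\Theta^2\le v$. The Hoeffding decomposition of $m=h\nu^{-1/2}\sum_{i<j}\rho_{ij}$ gives
$$\operatorname{Var}m=h\operatorname{tr}\Theta^2+2(n-3)\langle\bar{\mathbf w},\Theta\bar{\mathbf w}\rangle\le\|\Theta\|_{\rm op}(1+3d).\tag{A.10}$$

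*Case 1: $d_\infty+v_\infty>0$.* Since $I-\Pi$ has rank $n$, we have $|\tau_2-\sum_{i<j}\rho_{ij}^2|\le2n$. Hence $s\to v_\infty$ in probability. Also $|\Omega||\Psi|/\nu\to1$ in probability. The Berry–Esseen theorem for $W$, given $K$, now yields
$$\beta=E\,\Phi\Bigl(\frac{m-z}\sigma\Bigr)+o(1),\qquad\sigma^2=1+v_\infty.$$
By (A.10), $\beta\to1$ if $d_\infty=\infty$. If $d_\infty<\infty$ and $v_\infty=0$, then $\beta\to\Phi(d_\infty-z)>1/4$.

It remains to consider $d_\infty<\infty$ and $v_\infty>0$. Split $m$ into the contribution of the first $N$ eigendirections of $\Theta$ and a remainder. As in (A.10), the remainder has nonnegative mean and variance at most $(1+3d)/N$. By the central limit theorem, along a subsequence the first part converges to
$$2^{-1/2}\sum_{j\le N}\bigl\{(\sqrt{\theta_j}Z_j+e_j)^2-\theta_j\bigr\},$$
where the $Z_j$ are iid standard normal, the $e_j$ are constants, and $\sum\theta_j^2\le v_\infty$. Setting all $e_j=0$ makes this variable stochastically smaller. It then has mean zero and variance at most $v_\infty$.

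For $\omega\ge0$ and all real $u$,
$$\Phi(u-\omega)\ge\Phi(-\omega)+\phi(\omega)(u-u^2/4).$$
For $u\le0$ this follows from convexity. For $u\ge0$ it follows from $\phi(u-\omega)/\phi(\omega)\ge e^{-u^2/2}\ge1-u/2$. Taking $\omega=z/\sigma$ and letting $N\to\infty$, we get
$$\liminf\beta\ge\Phi(-z/\sigma)-\phi(z/\sigma)\frac{v_\infty}{4\sigma^2}.$$
Now $\Phi(-z/\sigma)-\frac14\ge z\phi(z)v_\infty/(2\sigma^2)$ and $\phi(z)\ge e^{-z^2/4}\phi(z/\sigma)$. Since $z=0.674\ldots$, we have $2ze^{-z^2/4}>1$. Hence $\liminf\beta>1/4$, a contradiction.

*Case 2: $d_\infty=v_\infty=0$.* Put $\omega=Em^2$. By (2.2) and (A.10), $0<hv\le\omega\to0$ and $Es\le\omega$. We first show that
$$Em^4+Es^2=o(\omega).\tag{A.11}$$
Since $s\le\nu^{-1}\sum\rho_{ij}^2$, we have $Es^2=O(v^2+v/n)$.

Write the Hoeffding decomposition as $m=d+m_1+m_2$; then $d^4\le\omega^2$. The linear part $m_1$ is a sum of independent centered terms bounded by $O(|\bar{\mathbf w}|)=o(1)$. Hence $Em_1^4\le3\omega^2+o(\omega)$. In $Em_2^4$, only products in which every index is repeated contribute. Those with four distinct indices give $O(v^2)$, and the rest give $O(v/n)$. This proves (A.11).

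Let $\hat x=\sqrt\nu\,x$. By (3.2),
$$E\hat x\ge0,\qquad E\hat x^2=\omega+Es+O(\omega/\nu),\qquad Ey=1+O(\omega/\nu).\tag{A.12}$$

In an eigenbasis of $K$, we have $\Delta=\sum_{i<j}\Delta_{ij}$, where $\Delta_{ij}=(\Omega_i\Psi_j-\Omega_j\Psi_i)^2$. Each $E[\Delta_{ij}\Delta_{lr}\mid K]$ is an even polynomial in the eigenvalues involved, determined by the pattern of equal indices. For four distinct indices it is $4(1-k_ik_j)(1-k_lk_r)$.

The sum over distinct indices of each nonconstant monomial is $O(\nu^2(\tau_1^2+\tau_2))$. Indeed, if some exponent exceeds one, there are at most three indices and absolute values suffice. Otherwise we sum first over two linear factors, which gives $O(\tau_1^2+\tau_2)$ for each choice of the other indices. Thus $E\Delta^2=E_0\Delta^2+O(\nu^3\omega)$. By (3.1), $Ey^2=1+O(\omega/\nu)$, and so
$$E(y-1)^2=O(\omega/\nu).\tag{A.13}$$

Given $K$, the first four cumulants of $W$ are
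$$\tau_1,\qquad\nu+\tau_2,\qquad6\tau_1+2\tau_3,\qquad6\nu+36\tau_2+6\tau_4.$$
With (A.11), this gives
$$\nu^{-2}EW^4=3+6/\nu+6(\omega+Es)+o(\omega).$$
On the other hand, (3.1) gives
$$\nu^{-2}EW^4=(1+O(\nu^{-1}))E\hat x^4+6(1+O(\nu^{-1}))E\hat x^2y+(3+6/\nu)Ey^2.$$
Compare these expressions, using (A.12), (A.13) and $|E\hat x^2(y-1)|\le\{E\hat x^4\,E(y-1)^2\}^{1/2}$. We obtain $E\hat x^4=o(\omega)$, and hence $E|\hat x|^3=o(\omega)$.

Finally, $\beta=EF(\hat x/\sqrt y)$, where
$$F(u)=E\,\Phi\Bigl(u\sqrt{S/\nu}-c_{1/4}\sqrt{S'/(\nu-1)}\Bigr).$$
Here $F(0)=1/4$, $F'(0)>0$, and $F''(0)\to z\phi(z)>0$. The derivatives $F'$ and $F'''$ are bounded uniformly in $n$. Considering $y\ge1/2$ and $y<1/2$ separately gives
$$|F(\hat x/\sqrt y)-F(\hat x)|\le c|\hat x||y-1|+4(y-1)^2,$$
and the right side has mean $o(\omega)$. By Taylor's theorem and (A.12),
$$\beta-\tfrac14\ge\tfrac12F''(0)E\hat x^2-o(\omega)\ge\bigl(\tfrac12z\phi(z)-o(1)\bigr)\omega>0.$$
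This contradiction completes the proof. $\square$
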